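# On the Power of Queries with Threshold and Depth-Three Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1994, Gavaldà showed that if P = NP then approximate fingerprints are the only obstacle to learning from Equivalence queries. For DNF formulas, this obstacle disappears once the hypotheses may be depth-two majority circuits, polynomial threshold functions, or ∧∨∧ formulas. We show that in all three cases the assumption is also necessary: DNF is learnable in polynomial time with such hypotheses if and only if P = NP. This holds with or without Membership queries, and for hypotheses of any polynomial size. In particular, depth-two majority circuits are properly learnable from queries if and only if P = NP.

## 1 Introduction

Learning from queries can fail for two reasons: the answers may carry too little information, or good queries may be too hard to compute. Angluin [3] showed that the first happens, for Equivalence queries, in every class with "approximate fingerprints". Gavaldà [15] proved the converse, and deduced that if P = NP then every honest class without approximate fingerprints is learnable. He asked where the frontier between the two kinds of hardness lies, particularly when other queries are available. His characterization was extended to Membership queries in [19].

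Here we study this question for DNF formulas. They have approximate fingerprints [3], so it is natural to give the learner richer hypotheses. Three formats are standard.

- **(A) Votes:** majorities, with polynomially bounded weights, of simple gates. The gates may be halfspaces with arbitrary weights, symmetric functions, or decision trees. This includes depth-two majority circuits and the hypotheses of Jackson's algorithm [21].
- **(B) Polynomial threshold functions:** thresholds, with arbitrary weights, of conjunctions of arbitrary length. This includes weighted ensembles of decision trees and the hypotheses used in [2, 22].
- **(C) ∧∨∧ formulas:** conjunctions of DNF formulas. These are the hypotheses of Bshouty's monotone theory [7]. Bshouty et al. [8] showed that they suffice to learn DNF with an oracle in the polynomial-time hierarchy.

In each format, polynomially many Equivalence queries identify any DNF formula, so a negative result has to assume or prove P ≠ NP. Our main result is that this assumption is enough.

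**Theorem 1** *Let $\mathcal H$ be any of the hypothesis classes* (A), (B), (C). *The following are equivalent.*

1. P = NP.
2. *DNF is learnable from Equivalence queries with hypotheses in $\mathcal H$.*
3. *DNF is learnable from Membership and Equivalence queries with hypotheses in $\mathcal H$.*

"Learnable" refers to deterministic polynomial time; Section 2 has the definitions. The new implication is from 3 to 1. It also gives natural classes of circuits for which Gavaldà's conditional result becomes an equivalence.

**Corollary 2** *Depth-two majority circuits can be identified with polynomially many proper Equivalence queries of polynomial size. They are properly learnable, with or without Membership queries, if and only if* P = NP. *The same holds for votes over any simple family of gates.*

For format (B), the proof extends to weak PAC-learning.

**Theorem 3** *Let $\gamma>0$ be a constant. Unless* NP = RP, *no polynomial-time algorithm PAC-learns DNF to accuracy $1/2+\gamma$ with polynomial threshold functions as hypotheses, even using Membership queries.*

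The closest earlier results are the following. Alekhnovich et al. [1] showed that DNF is not PAC-learnable by disjunctions of halfspaces unless NP = RP, and Feldman [14] extended this to learners with Membership queries. A disjunction of halfspaces is a very special vote, since every gate in an exact one must reject all the negative examples. Ghoshal and Saket [16] allow any top gate, but only a constant number of halfspaces. For other classes of targets, Hirahara [20] proved NP-hardness for programs that are larger than the target by a factor $n^{o(1)}$, and Cavalar et al. [9] treated monotone circuits under the randomized exponential-time hypothesis. We know of no earlier NP-hardness result for learning DNF in any of the formats (A), (B), (C) with hypotheses of unrestricted polynomial size.

Hardness for all hypothesis formats at once is known under average-case or cryptographic assumptions [4, 10, 11]. There are barriers to deriving it from NP-hardness [5].

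Our reduction starts from graph coloring, as in Pitt and Valiant [25], and uses several independent copies of the graph, as in [1]. The new ingredient is a way of encoding one bit with the graph. If the graph has a small coloring, a few conjunctions can read the bit. If it has no large independent set, the encoding acts on every gate like a random restriction, and classical lower bounds for parity apply. Passing from degree to size by an encoding of the variables goes back to Krause and Pudlák [23], and our treatment of votes uses the correlation argument of Hajnal et al. [18]. The target function does not depend on the coloring, which lets the reduction answer Membership queries.

Section 2 fixes the definitions and states the results we use. Section 3 proves that P = NP is sufficient, and Section 4 that it is necessary. Section 5 proves Theorem 3.

## 2 Preliminaries

**Learning.** Concepts are functions $\{0,1\}^n\to\{0,1\}$. A class of representations is *honest* if they can be recognized and evaluated in polynomial time. The size of a DNF formula is its number of terms. The size of any other representation is its length.

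A learner receives $n$ and a bound $s$ on the size of the target $F$. A Membership query $x$ is answered with $F(x)$. An Equivalence query is a hypothesis $h\in\mathcal H$, and is answered with YES if $h\equiv F$, or else with some $x$ such that $h(x)\ne F(x)$. For every valid sequence of answers, the learner must output some $h\in\mathcal H$ equivalent to $F$ in time polynomial in $n$ and $s$. Learning is *proper* if $\mathcal H$ is the class of targets.

**Hypotheses.** Let $\mathcal G$ be an honest class, whose members we call gates. A *vote over $\mathcal G$* consists of gates $g_1,\dots,g_k$ and integers $a_0,\dots,a_k$ written in unary. It accepts $x$ if $\sum_{i\ge1} a_ig_i(x)\ge a_0$. Its *score* is

$$\sigma(x)=2\Big(\sum_{i\ge 1} a_ig_i(x)-a_0\Big)+1 .$$

The score is an odd integer, and it is positive exactly on the accepted points. For a vote of size $s$ we have $|\sigma(x)|\le 2s+1$.

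A *polynomial threshold function* is defined in the same way, except that the gates are conjunctions of literals and the integers are written in binary.

**Simple gates.** A *product function* has the form $P(x)=\prod_{i=1}^n\varphi_i(x_i)$, where the $\varphi_i$ take complex values of modulus at most 1. Every conjunction is a product function. For $g:\{0,1\}^n\to\mathbb C$, let $\|g\|$ be the infimum of $\sum_k|c_k|$ over all ways of writing $g=\sum_k c_kP_k$ with product functions $P_k$. This is a norm.

**Definition 4** An honest family $\mathcal G$ is *simple* if

i) every conjunction has a representation in $\mathcal G$ of size polynomial in $n$;

ii) for $g\in\mathcal G$, the norm $\|g\|$ is bounded by a polynomial in $n$ and the size of $g$;

iii) the mean of $g\in\mathcal G$ on a given subcube can be computed within $\pm\eta$, deterministically, in time polynomial in $n$, $1/\eta$, and the size of $g$.

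Format (A) means votes over any fixed simple family.

**Lemma 5** *The following families, and their unions, are simple: conjunctions; decision trees; halfspaces with integer weights in unary or binary; and functions, given by a table, of an integer linear form with weights in unary.*

*Proof.* Condition (i) is clear in all cases. A decision tree is the sum of the conjunctions that describe its accepting leaves, which gives (ii) and (iii) for the first two families.

In the other cases, $g(x)$ depends only on an integer affine form $\ell(x)\in[-B,B]$, where $B\ge1$ bounds the total absolute value of the coefficients. Put $Q=2B+1$ and write $g(x)=G(\ell(x)\bmod Q)$. Then

$$g(x)=\sum_{|k|\le B}\widehat G(k)\,e^{2\pi i k\ell(x)/Q}.$$

Each exponential is a product function, so $\|g\|\le\sum_k|\widehat G(k)|\le Q$. This proves (ii) for unary weights, and (iii) follows by dynamic programming.

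For a halfspace, $G$ is the indicator of an interval. Summing a geometric series gives $|\widehat G(k)|\le 1/(Q|\sin(\pi k/Q)|)\le 1/(2|k|)$ for $k\neq0$. Hence $\|g\|\le 2+\ln B$, which proves (ii) for binary weights. For (iii), complement variables to obtain a knapsack constraint. Its number of solutions can be approximated within a factor $1\pm\eta$ in deterministic time polynomial in the input length and $1/\eta$ [17]. ∎

**Results used.** Write $\chi(\Gamma)$ for the chromatic number of a graph $\Gamma$ and $\alpha(\Gamma)$ for the size of its largest independent set. The following gap is due to Feige and Kilian [13]. Zuckerman [27] made the reduction deterministic in his proof of the inapproximability of $\chi$.

**Theorem 6** [13, 27] *For every $0<\varepsilon<1/2$ it is NP-hard, under deterministic polynomial-time reductions, to distinguish $N$-vertex graphs with $\chi(\Gamma)\le N^\varepsilon$ from those with $\alpha(\Gamma)\le N^\varepsilon$.*

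A satisfying assignment of a formula is *isolated* if flipping any single variable falsifies the formula.

**Theorem 7** [24] *A CNF formula on $m$ variables, with at most $d$ literals per clause, has at most $2^{m-m/d}$ isolated satisfying assignments.*

## 3 Avoiding Approximate Fingerprints

This section proves the positive parts of Theorem 1 and Corollary 2. It combines the algorithm of [15] with the sampling idea of [8], and is included for completeness.

Let $V$ be a nonempty finite set of representations on $n$ variables. A pair $(x,b)$ is an *$\eta$-approximate fingerprint* for $V$ if fewer than $\eta|V|$ members of $V$ take the value $b$ at $x$. For $\eta\le 1/2$ there are at most $2^n$ such pairs. A hypothesis $h$ is *$\eta$-safe* if no pair $(x,h(x))$ is one of them.

**Lemma 8** i) *If $V$ consists of votes over $\mathcal G$ of size at most $s$, there is a $1/(8s+4)$-safe vote over $\mathcal G$ of size polynomial in $n$ and $s$.*

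ii) *If $V$ consists of DNF formulas of size at most $s$, there is a $1/(2n+2)$-safe ∧∨∧ formula of size polynomial in $n$ and $s$.*

*Proof.* (i) Let $B=2s+1$, $\eta=1/(4B)$ and $k=3(n+1)/\eta$. Draw $k$ members of $V$ independently and uniformly. For a fingerprint $(x,b)$, the Chernoff bound shows that $2\eta k$ or more of them take the value $b$ at $x$ with probability at most $e^{-\eta k/3}=e^{-(n+1)}$. Fix a draw in which this happens for no fingerprint, and let $h$ accept when the sum of the $k$ scores is at least 1. This is a vote over $\mathcal G$.

At a fingerprint $(x,b)$, the members with value $b$ contribute less than $2\eta kB=k/2$ in absolute value. The others contribute at least $(1-2\eta)k\ge k/2$, with the opposite sign. So $h(x)\neq b$.

(ii) Let $k=n+1$ and $\eta=1/(2k)$. Let $h$ be a conjunction of $k$ disjunctions, each of $k$ members of $V$, all drawn independently. If $(x,1)$ is a fingerprint, then $\Pr[h(x)=1]\le(k\eta)^k=2^{-k}$. If $(x,0)$ is a fingerprint, then $\Pr[h(x)=0]\le k\eta^k\le2^{-k}$. Hence $h$ is safe with probability at least $1/2$. ∎

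**Algorithm.** Let $V$ be the set of representations of size at most $s$ that are consistent with the counterexamples received so far. Initially $\log|V|$ is polynomial in $n$ and $s$, and the target never leaves $V$. A counterexample to an $\eta$-safe hypothesis removes at least a fraction $\eta$ of $V$. So polynomially many queries suffice.

Now assume P = NP. Every #P function can be approximated within any constant factor greater than 1 using an oracle in the polynomial-time hierarchy [26]. We can therefore compute in polynomial time an estimate $q(x,b)$, correct within a factor 2, of the fraction of $V$ that takes the value $b$ at $x$. With $\eta$ and the size bound of Lemma 8, search for $h$ such that $q(x,h(x))\ge\eta/2$ for all $x$. Such an $h$ exists, and the search takes polynomial time because the hierarchy collapses. The hypothesis found is $\eta/4$-safe, and we ask it as the next query.

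This learns votes properly, and learns DNF in format (C). A DNF formula is a small vote over any simple family, and a vote over conjunctions is a polynomial threshold function. So 1 implies 2 in Theorem 1, for all three formats. That 2 implies 3 is immediate.

## 4 Necessity of P = NP

We now prove that 3 implies 1 in Theorem 1. This also completes Corollary 2, because a proper learner for votes learns DNF in format (A). Fix a learner as in statement 3. We use it to solve the problem of Theorem 6.

**Parameters.** For a graph with $N$ vertices, we run the learner with $n\le N^3$ and $s=N^4$. Let the polynomial $t(N)$ bound its running time for these values. Choose an integer $c\ge1$ such that, for all large $N$, every hypothesis of size at most $t(N)$ satisfies the following:

- in format (A), its score has $\|\sigma\|\le N^c$;
- in formats (B) and (C), it has at most $N^c$ gates.

The first is possible by Definition 4(ii) and the triangle inequality. The constant $c$ depends only on the learner and the format. Put

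$$d=4c,\qquad r=2d,\qquad \varepsilon=1/r .$$

Let $M=1$ in formats (A) and (B), and $M=c\lceil\log_2N\rceil+1$ in format (C). Let $m=rM$. Divide $m$ bits into $M$ blocks of $r$ bits, and let $f:\{0,1\}^m\to\{0,1\}$ be 1 when some block has odd parity. Thus $f$ has a DNF formula with $M2^{r-1}$ terms of $r$ literals each.

Let $\Gamma$ be an instance of Theorem 6 for this $\varepsilon$, with vertex set $[N]=\{1,\dots,N\}$. We assume throughout that $N$ is large in terms of $c$ and $r$; smaller instances are solved by exhaustive search.

**Cells.** A *cell* consists of variables $z_v$ and $x_{v,b,j}$, for $v,j\in[N]$ and $b\in\{0,1\}$. The $2N$ variables $x_{v,b,j}$ with a given $v$ form the *bundle* of $v$. An assignment to a cell is *legal, with center $u$ and value $b$*, if:

- $z_u=1$, and $z_v=0$ for all $v\neq u$;
- exactly one variable in the bundle of $u$ is 1, and it has the form $x_{u,b,j}$;
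- the bundle of every $v\ne u$ that is not adjacent to $u$ is all zero.

The bundles of the neighbors of $u$ are unconstrained.

**The target.** Take $m$ disjoint cells, so that $n=m(2N^2+N)\le N^3$. Define $F(x)=1$ if some cell of $x$ is illegal. Otherwise define $F(x)=f(b_1,\dots,b_m)$, where $b_i$ is the value of cell $i$. Given $\Gamma$, this function can be evaluated in polynomial time.

**Lemma 9** *If $\chi(\Gamma)\le N^\varepsilon$, then $F$ has a DNF formula with at most $N^4$ terms.*

*Proof.* A cell is illegal exactly when one of the following holds:

- all the $z_v$ are 0, or two of them are 1;
- for some $u$, $z_u=1$ and the bundle of $u$ is all zero or has two variables equal to 1;
- for some distinct nonadjacent $u$ and $v$, $z_u=1$ and a variable in the bundle of $v$ is 1.

These conditions are expressed by $O(N^3)$ terms per cell.

Fix a proper coloring $\kappa$ with at most $N^\varepsilon$ colors. For a color $a$ and a bit $b$, define the following term on a cell:

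$$T_{a,b}=\bigwedge_{v:\ \kappa(v)\ne a}\neg z_v\ \wedge\bigwedge_{v:\ \kappa(v)=a}\ \bigwedge_{j\in[N]}\neg x_{v,1-b,j}.$$

Consider a legal assignment with center $u$. The first part of $T_{a,b}$ holds exactly when $\kappa(u)=a$. In that case the other vertices of color $a$ are not adjacent to $u$, so their bundles are zero. The second part then holds exactly when the value of the cell is $b$. So, on legal assignments, $\bigvee_aT_{a,b}$ says that the value is $b$.

Substitute these disjunctions for the literals in the DNF formula for $f$, and expand. Each term produces at most $N^{\varepsilon r}=N$ terms, and the result agrees with $F$ when all cells are legal. Adding the terms for illegal cells gives a formula that equals $F$ everywhere. It has $O(mN^3)+M2^{r-1}N\le N^4$ terms. ∎

**Frames.** A *frame* for a cell is a triple $\rho=(u,j,y)$, where $u,j\in[N]$ and $y$ is an assignment to the bundles of the neighbors of $u$. For $b\in\{0,1\}$, let $\rho(b)$ be the legal assignment with center $u$ that extends $y$ and has $x_{u,b,j}=1$. In a *random* frame, $u$ and $j$ are uniform and independent, and $y$ is uniform given $u$.

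For frames $\rho_1,\dots,\rho_m$ and $\mathbf b\in\{0,1\}^m$, write $\boldsymbol\rho(\mathbf b)=(\rho_1(b_1),\dots,\rho_m(b_m))$. Then

$$F(\boldsymbol\rho(\mathbf b))=f(\mathbf b).$$

A frame $\rho$ *splits* a conjunction $T$ on a cell if $T(\rho(0))\ne T(\rho(1))$. The next lemma is the central step, and the only direct use of the bound on independent sets.

**Lemma 10** *Suppose $\alpha(\Gamma)\le\sqrt N$. For every product function $P$ on a cell,*

$$\mathbb E_{u,j}\,\Big|\,\mathbb E_y\big[P(\rho(1))-P(\rho(0))\big]\Big|\le N^{-1/3}.$$

*Moreover, a random frame splits any given conjunction with probability at most $N^{-1/3}$.*

*Proof.* For each variable $w$, let $\varphi_w$ be its factor in $P$, and put $\delta_w=|\varphi_w(1)-\varphi_w(0)|/2$. The parallelogram identity gives

$$\Big|\frac{\varphi_w(0)+\varphi_w(1)}2\Big|\le\sqrt{1-\delta_w^2}\le e^{-\delta_w^2/2}. \tag{1}$$

Let $L(v)$ be the sum of $\delta_w^2$ over the bundle of $v$. Call $v$ *heavy* if $L(v)>2\ln N$.

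Fix $u$ and $j$. The assignments $\rho(0)$ and $\rho(1)$ differ only in $w_0=x_{u,0,j}$ and $w_1=x_{u,1,j}$. So $P(\rho(1))-P(\rho(0))$ equals

$$D=\varphi_{w_0}(0)\varphi_{w_1}(1)-\varphi_{w_0}(1)\varphi_{w_1}(0)$$

times the product of the remaining factors. We have both $|D|\le2$ and $|D|\le2(\delta_{w_0}+\delta_{w_1})$. Let $\Delta(u,j)$ be the modulus of the expectation over $y$. The bits of $y$ are independent, so (1) gives

$$\Delta(u,j)\le|D|\,\exp\Big(-\frac12\sum_{v\text{ adjacent to }u}L(v)\Big).$$

There are three cases for $u$.

*Case 1: $u$ has a heavy neighbor.* Then $\Delta(u,j)\le2/N$ for every $j$.

*Case 2: $u$ is not heavy.* Summing over the bundle of $u$ and using the Cauchy–Schwarz inequality,

$$\mathbb E_j\,\Delta(u,j)\le\frac2N\sum_w\delta_w\le\frac2N\sqrt{2N\,L(u)}\le4\sqrt{\frac{\ln N}N}.$$

*Case 3: $u$ is heavy and has no heavy neighbor.* Such vertices form an independent set, so this case has probability at most $N^{-1/2}$. Here we use $\Delta(u,j)\le2$.

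The total is at most $2/N+4\sqrt{(\ln N)/N}+2N^{-1/2}\le N^{-1/3}$.

If $P$ is a conjunction, then $D\in\{-1,0,1\}$ and the remaining factors are 0 or 1. So $\Delta(u,j)$ is the probability, over $y$, that the frame splits $P$. ∎

For conjunctions, good frames can be found deterministically.

**Lemma 11** *Suppose $\alpha(\Gamma)\le\sqrt N$. Given at most $N^c$ conjunctions on the $m$ cells, one can find in polynomial time frames $\rho_1,\dots,\rho_m$ such that, for each given conjunction $T$, the function $\mathbf b\mapsto T(\boldsymbol\rho(\mathbf b))$ is a constant or a conjunction of at most $d$ literals.*

*Proof.* Write $T=T_1\wedge\dots\wedge T_m$, where $T_i$ is the part of $T$ on cell $i$. The function $T_i(\rho_i(b_i))$ is a literal if $\rho_i$ splits $T_i$, and a constant otherwise.

Choose the frames in order. Let $k_i(T)$ be the number of the parts $T_1,\dots,T_i$ that are split. With $\Lambda=\lceil N^{1/4}\rceil$, put

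$$\Phi_i=\sum_T\Lambda^{k_i(T)} .$$

Then $\Phi_0\le N^c$. By Lemma 10, a random choice of $\rho_i$ gives

$$\mathbb E\,\Phi_i\le(1+\Lambda N^{-1/3})\,\Phi_{i-1}\le(1+2N^{-1/12})\,\Phi_{i-1}.$$

Given $u$, $j$, and some bits of $y$, the probability that $T_i$ is split is 0 or a power of $1/2$, and it can be read from $T_i$. So we can pick the pair $(u,j)$ that minimizes the conditional expectation of $\Phi_i$, and then fix the bits of $y$ one at a time in the same way. The resulting $\Phi_i$ is at most $\mathbb E\,\Phi_i$.

Since $m=O(\log N)$, we end with $\Phi_m\le2N^c<\Lambda^{4c+1}$. Hence $k_m(T)\le4c=d$ for every $T$. ∎

**Finding counterexamples.** To act as a teacher, the reduction must exhibit a point where each hypothesis is wrong.

**Lemma 12** *There is a deterministic polynomial-time procedure that takes $\Gamma$ and a hypothesis $h\in\mathcal H$ of size at most $t(N)$ and, whenever $\alpha(\Gamma)\le\sqrt N$, returns a point $x$ with $h(x)\ne F(x)$.*

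*Proof.* Assume $\alpha(\Gamma)\le\sqrt N$. In formats (B) and (C), apply Lemma 11 to the bottom conjunctions of $h$, and try all the points $\boldsymbol\rho(\mathbf b)$. There are $2^m=N^{O(1)}$ of them. We must show that $h'(\mathbf b)=h(\boldsymbol\rho(\mathbf b))$ differs from $f$.

*Format (B).* Here $f$ is the parity of $r$ bits, and $h'(\mathbf b)=1$ exactly when $q(\mathbf b)\ge0$, for some real polynomial $q$ of degree at most $d<r$. Let $|\mathbf b|$ be the number of ones in $\mathbf b$. Every monomial of $q$ omits a variable, so

$$\sum_{\mathbf b}(-1)^{|\mathbf b|}q(\mathbf b)=0.$$

If $h'\equiv f$, the summands with $|\mathbf b|$ even are negative and the others are at most 0. This is a contradiction.

*Format (C).* Now $\neg h'$ is a disjunction of at most $N^c$ CNF formulas with at most $d$ literals per clause. Suppose $h'\equiv f$. Then each of these formulas accepts only zeros of $f$. Flipping any bit of a zero of $f$ makes one block odd, so all the satisfying assignments of each formula are isolated. By Theorem 7, each formula accepts at most $2^{m-m/d}=2^{m-2M}$ points. But $f$ has $2^{m-M}$ zeros, so at least $2^M>N^c$ formulas are needed. This is again a contradiction.

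*Format (A).* Here $m=r$ and $f$ is parity. Define the *margin* $\mu(x)=(2F(x)-1)\,\sigma(x)$. It is at least 1 where $h$ is right, so it suffices to find $x$ with $\mu(x)<1$.

Take independent random frames and a uniform $\mathbf b$. A product function $P$ factors over the cells as $P_1\cdots P_r$. By independence and Lemma 10,

$$\Big|\mathbb E\big[(-1)^{|\mathbf b|}P(\boldsymbol\rho(\mathbf b))\big]\Big|=\prod_{i=1}^r\frac{\big|\mathbb E[P_i(\rho_i(0))-P_i(\rho_i(1))]\big|}2\le N^{-r/3}.$$

Since $2f(\mathbf b)-1=-(-1)^{|\mathbf b|}$, linearity gives

$$\mathbb E\,\mu(\boldsymbol\rho(\mathbf b))\le\|\sigma\|\,N^{-r/3}\le N^{c-8c/3}\le1/4. \tag{2}$$

Once $\mathbf b$ and the pairs $(u_i,j_i)$ are fixed, the point $\boldsymbol\rho(\mathbf b)$ is uniform on a subcube where $F$ is constant. There are $(2N^2)^r$ such subcubes. By (2), the mean margin on one of them is at most $1/4$.

Let $\eta=1/(8(n+1))$. The weights of $h$ are in unary, so Definition 4(iii) lets us estimate within $\pm\eta$ the mean margin on any subcube where $F$ is constant. Among the $(2N^2)^r$ subcubes, pick one with the smallest estimate. Then fix its free variables one at a time, always keeping the half with the smaller estimate.

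The first choice has mean margin at most $1/4+2\eta$. Each later choice increases the mean by at most $2\eta$, because one of the two halves has mean at most that of the whole. We reach a point with $\mu(x)\le1/4+2\eta(n+1)=1/2$, as required.

All three procedures run in polynomial time on every graph. The bound on $\alpha(\Gamma)$ was used only to show that they succeed. ∎

**Algorithm.** The decision procedure is shown in Figure 1.

```
1.  input Γ;
2.  simulate the learner with parameters n and s = N^4 for at most t(N) steps:
3.      case it asks a Membership query x :
4.          answer F(x);
5.      case it asks an Equivalence query h, or outputs h :
6.          run the procedure of Lemma 12 on h;
7.          if this does not return a point x with h(x) ≠ F(x) then
8.              accept and halt
9.          else if h is a query then
10.             answer with the counterexample x
11.         endif;
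12. reject    { the learner halted, ran out of time, or broke the protocol }
```

Figure 1. Deciding the coloring problem with a learner.

**Correctness.** Suppose $\chi(\Gamma)\le N^\varepsilon$. By Lemma 9, $F$ is a DNF formula of size at most $s$, and every answer we give is valid for this target. Unless we have already accepted, the learner produces a hypothesis equivalent to $F$ within $t(N)$ steps. No counterexample to it exists, so we accept.

Suppose instead that $\alpha(\Gamma)\le N^\varepsilon\le\sqrt N$. By Lemma 12, line 6 always finds a counterexample. Line 8 is never reached, so we reject.

**Time complexity.** There are at most $t(N)$ calls to polynomial-time procedures, whose exponents depend only on the fixed learner. Theorem 6 now gives P = NP. This proves Theorem 1 and Corollary 2. ∎

The simulation never accepts a graph of the second kind, whatever the learner does. So a randomized learner with any of these hypothesis formats would give NP = RP.

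## 5 On the hardness of PAC-learning DNF

We now prove Theorem 3. Suppose that a polynomial-time learner has Membership queries and random examples from an arbitrary distribution, and that with probability at least $3/4$ it outputs a polynomial threshold function of accuracy at least $1/2+\gamma$. Choose $t$, $c$, and $d=4c$ as in Section 4.

Aspnes et al. [6] showed that the sign of a real polynomial of degree at most $d<r$ disagrees with the parity of $r$ bits on at least $\sum_{i\le(r-d-1)/2}\binom ri$ points. For fixed $d$, this is a fraction of the cube that tends to $1/2$ as $r$ grows. Choose a constant $r\ge2d$ for which the agreement is at most $1/2+\gamma/4$. Build $F$ with this $r$, with $M=1$, and with $\varepsilon=1/r$. The proofs of Lemmas 9 and 10 apply unchanged.

Let $\mathcal D$ be the distribution of $\boldsymbol\rho(\mathbf b)$ for independent random frames and a uniform $\mathbf b$. We can sample $\mathcal D$ and evaluate $F$ in polynomial time, so we can run the learner for $t(N)$ steps.

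If $\chi(\Gamma)\le N^\varepsilon$, then by Lemma 9 its output has accuracy at least $1/2+\gamma$ with probability at least $3/4$.

Suppose $\alpha(\Gamma)\le N^\varepsilon$, and fix any polynomial threshold function with at most $N^c$ conjunctions. By Lemma 10 and independence, the probability that one of its conjunctions is split in more than $d$ cells is at most

$$N^c\,2^r\,N^{-(4c+1)/3}\le\gamma/4$$

for large $N$. For all other choices of frames, the hypothesis is the sign of a polynomial of degree at most $d$ in $\mathbf b$. So its accuracy under $\mathcal D$ is at most $1/2+\gamma/2$.

Testing the output on $O(1/\gamma^2)$ fresh examples distinguishes the two cases with bounded error. Hence NP ⊆ BPP, and therefore NP = RP [12]. ∎

**Limits of the method.** The argument for votes needs an exact learner, because (2) only forces an error rate inversely proportional to the total weight of the hypothesis. We do not obtain Theorem 3 for format (A). Our results also leave open depth-two circuits with majority gates at the bottom and exponentially large weights at the top. Finally, $F$ has small general circuits for every graph, so the converse of Gavaldà's theorem for unrestricted boolean circuits remains open.
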